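\documentclass[final,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsfonts,amsmath,amsthm,mathrsfs}
\usepackage{fullpage}
\biboptions{round,authoryear}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{Minimax rates for kink location with long-range dependence in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimax rate is determined for locating a hypersurface across which the gradient of a regression function on $\R^d$ jumps. The noise is stationary and Gaussian, with spectral density of order $|\omega|^{\alpha-d}$. The known lower bound for fractional Gaussian noise is the case $d=1$. In general the rate changes form at $\alpha=d-1$, and a surface of smoothness $\gamma$ can be recovered exactly at small noise levels if and only if $\alpha\le d-3-(d-1)/\gamma$. Between this threshold and $d-3$ the minimax risk is a power of the noise level, although any two different surfaces give mutually singular laws.
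\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

A kink is a jump in the first derivative of a regression function. \citet{W11} studied the estimation of its location $\theta$ in the model
\begin{equation}
 dY(x)=\mu(x)\,dx+\varepsilon^\alpha dB_H(x),\qquad x\in\R,\label{eq:old}
\end{equation}
where $B_H$ is a fractional Brownian motion, $\alpha=2-2H\in(0,1)$ and $\varepsilon\asymp n^{-1/2}$. His theorem bounds the minimax quadratic risk from below by a multiple of $n^{-2\alpha s/(2s+\alpha)}$, where the integer $s\ge2$ is the smoothness of $\mu$ apart from the kink.

Here the problem is treated on $\R^d$, where the location of a kink is a hypersurface. For all real Schwartz functions $\psi$ one observes
\begin{equation}
 Y(\psi)=\int_{\R^d}\mu(x)\psi(x)\,dx+\sigma\,\xi(\psi),\label{eq:model}
\end{equation}
with noise level $\sigma>0$. Fourier transforms are written $\widetilde\psi(\omega)=\int e^{-i\omega\cdot x}\psi(x)\,dx$.

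\begin{definition}
\label{def:noise}
Let $\alpha\le d+1$, with $\alpha>-2$ if $d=1$. The noise $\xi$ is a centred stationary Gaussian generalised field with $\E\,\xi(\psi)^2=\int|\widetilde\psi|^2f$, where $f\ge0$ is even and locally integrable and, for some $c_f>0$,
\[
 f(\omega)\le c_f^{-1}|\omega|^{\alpha-d}\quad(\omega\ne0),\qquad f(\omega)\ge c_f|\omega|^{\alpha-d}\quad(|\omega|\ge1).
\]
\end{definition}

The main example is the long-range dependent field with covariance $|x-x'|^{-\alpha}$, $0<\alpha<d$. White noise has $\alpha=d$, and Mat\'ern fields have $\alpha<0$. Model \eqref{eq:old}, for any $H\in(0,1)$, is the case $d=1$, $\sigma=\varepsilon^\alpha$.

Put $m=d-1$ and write $x=(u,y)\in\R^m\times\R$. When $m=0$, the space $\R^m$ and its cubes are a single point of mass one. The H\"older norm $\|\cdot\|_s$ is the maximum of the supremum norms of the derivatives of order less than $s$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$.

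\begin{definition}
\label{def:class}
Let $\gamma\ge s\ge2$ and $a,L>0$ be real. A function $\mu\in\mathscr L_2(\R^d)$ belongs to $\mathscr F=\mathscr F_{s,\gamma}(a,L)$ if $\mu=g+\max(\phi,0)$ on $[-2,2]^d$, where, with norms taken on this cube,
\begin{enumerate}
\item $\|g\|_s\le L$, $\|\phi-ay\|_s\le L$ and $\partial_y\phi\ge a$;
\item $\phi(u,\theta(u))=0$ for a function $\theta:[-2,2]^m\to[-1,1]$ with $\|\theta\|_\gamma\le L$.
\end{enumerate}
\end{definition}

Thus $\mu$ consists of two smooth pieces that meet along the graph of $\theta$. The size of the kink is unknown and may vary along the graph, and higher derivatives may jump there too. Downward kinks are covered by changing the sign of $Y$. By the implicit function theorem $\theta$ always has smoothness at least $s$, which is the reason for taking $\gamma\ge s$.

Much is known on the line. \citet{GTZ06} and \citet{GJTZ08a} obtained minimax rates for change-points observed indirectly in white noise, which include kinks. They found an elbow between a regular and a singular case, as did \citet{N97} for densities. Adaptation is treated by \citet{GJTZ08b} and confidence sets by \citet{BH19}. Kernel estimators are given by \citet{CR08} and, for \eqref{eq:old}, by \citet{W09}. In higher dimensions, \citet{KT93} treat jump boundaries, \citet{Wa98} jump and cusp curves, and \citet{GZ06} blurred convex boundaries, all with independent or white noise. We know of no minimax result for kink surfaces in dependent noise.

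This paper proves a lower bound for all $d,\alpha,s,\gamma$ as above, and an upper bound of the same order. The constants are not sharp, and the estimator uses the parameters of the class and of the noise.

\section{Lower and upper bounds}
\label{results}

Set $\alpha_*=d-3-(d-1)/\gamma$ and $\beta=\alpha-d+1$, and define
\begin{equation}
\rho_\sigma=\begin{cases}
\sigma^{2/(2+\beta/s+m/\gamma)}, & \alpha>d-1,\\[2pt]
\left\{\sigma^2/\log(1/\sigma)\right\}^{1/(2+m/\gamma)}, & \alpha=d-1,\\[2pt]
\sigma^{2/(2+\beta+m/\gamma)}=\sigma^{2/(\alpha-\alpha_*)}, & \alpha_*<\alpha<d-1.
\end{cases}\label{eq:rate}
\end{equation}
The positive constants $c,C,\sigma_0$ in the two theorems depend only on $d,\alpha,c_f,s,\gamma,a,L$.

\begin{theorem}
\label{thm:lower}
Suppose that $\alpha>\alpha_*$ in model \eqref{eq:model}. Then for all $\sigma\le\sigma_0$ and $u_0\in[-1,1]^m$,
\[
 \inf_{\widehat\theta}\sup_{\mu\in\mathscr F}\E\big|\widehat\theta(u_0)-\theta(u_0)\big|^2\ge c\rho_\sigma^2,
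 \qquad
 \inf_{\widehat\theta}\sup_{\mu\in\mathscr F}\E\int_{[-1,1]^m}\big|\widehat\theta-\theta\big|^2\ge c\rho_\sigma^2 .
\]
\end{theorem}

\begin{theorem}
\label{thm:upper}
If $\alpha>\alpha_*$ and $\sigma\le\sigma_0$, there is an estimator with
\[
 \sup_{\mu\in\mathscr F}\ \sup_{u\in[-1,1]^m}\E\big|\widehat\theta(u)-\theta(u)\big|^2\le C\rho_\sigma^2 .
\]
If $\alpha<\alpha_*$, or if $\alpha=\alpha_*$ and $\sigma\le\sigma_0$, there is an estimator that equals $\theta$ on $[-1,1]^m$ almost surely, for every $\mu\in\mathscr F$.
\end{theorem}

For $d=1$, $\alpha>0$ and $\sigma\asymp n^{-\alpha/2}$ the rate is $n^{-\alpha s/(2s+\alpha)}$. Hence the bound of \citet{W11} holds for all real $s\ge2$ and $H\in(0,1)$, and is attained in quadratic risk. A remark on his class is needed. As printed, it requires $\int|\widetilde\mu(\omega)||\omega|^sd\omega<\infty$, which excludes a kink. The condition has to be placed on the continuous part of $\mu''$, as in Definition 2 of \citet{GTZ06}. It is checked at the end of Section \ref{prooflower} that Theorem \ref{thm:lower} with $d=1$ also holds on that class.

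When $\gamma=s$ and $\alpha>d-1$, the rate is $\sigma^{2s/(2s+\alpha)}$ in every dimension. This formula fails for $\alpha\le d-1$, a range that long memory reaches as soon as $d\ge2$. There estimation is faster and the rate does not involve $s$. Further down, the lower bound changes in nature.

\begin{proposition}
\label{prop:sing}
If $\alpha\le d-3$, then for every $\sigma>0$ any two members of $\mathscr F$ with different surfaces $\theta$ give mutually singular laws of $Y$.
\end{proposition}

For $\alpha_*<\alpha\le d-3$, therefore, every countable subclass of $\mathscr F$ has minimax risk zero, and Theorem \ref{thm:lower} cannot be proved by comparing finitely many regression functions. Examples with $\gamma=2$ are covariance $|x-x'|^{-\alpha}$ on $\R^4$ with $0<\alpha\le1$, where $\rho_\sigma=\sigma^{4/(2\alpha+1)}$, and exponential covariance on $\R^2$, where $\alpha=-1$ and $\rho_\sigma=\sigma^4$.

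The proof removes the low frequencies of the perturbation, following \citet{GTZ06} and \citet{W11}. It then hides the high frequencies by making the surface random at all fine scales. Multiscale priors combined with a second moment bound were used to hide lattice paths by \citet{ACHZ08}, building on \citet{BPP98}; see also \citet{LPP15} on exact recovery from infinitely many noisy observations. For surfaces the argument needs an exponential moment bound for oscillatory integrals, which is proved in the next section.

\section{Preliminaries}
\label{prelim}

From now on $c$ and $C$ are positive constants, independent of $\sigma$ and $\mu$, whose values may change. The rate is governed by
\begin{equation}
 I(\delta)=\delta^{2+m/\gamma}\int_{\delta^{-1/s}}^{1/\delta}r^{-1-\beta}dr
 \asymp\delta^{2+m/\gamma}\times\begin{cases}\delta^{\beta/s},&\beta>0,\\ \log(1/\delta),&\beta=0,\\ \delta^\beta,&\beta<0,\end{cases}
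 \qquad 0<\delta\le\tfrac14 .\label{eq:I}
\end{equation}
The condition $\alpha>\alpha_*$ reads $2+\beta+m/\gamma>0$. Under it,
\begin{equation}
 I(\rho_\sigma)\asymp\sigma^2\quad(\sigma\to0),\qquad I(t\delta)\ge c\,t^{c}I(\delta)\quad(t\ge1,\ t\delta\le\tfrac14).\label{eq:Igrowth}
\end{equation}

Fix $\varphi\in C_c^\infty((-1,2)^m)$ with $\varphi=1$ on $[0,1]^m$. The first lemma supplies the random surface. Its moment calculation is in the spirit of \citet{K85} and of the local nondeterminism of \citet{Be73}.

\begin{lemma}
\label{lem:random}
Let $m\ge1$, $\gamma'>2$ and $0<\kappa'<m/\gamma'$. There is a random function $\Theta$ on $\R^m$, with $\|\Theta\|_{\gamma'}\le1/4$ surely, that has the following property. If $F$ is complex and measurable, $|F|\le1$, and $F$ vanishes outside a union of $V$ unit lattice cubes, then
\begin{equation}
 \E\exp\Big\{\lambda t^{\kappa'}\Big|\int F(u)e^{it\Theta(u)}du\Big|\Big\}\le e^{C\lambda V},\qquad t>0,\quad0\le\lambda\le c.\label{eq:osc}
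\end{equation}
The constants do not depend on $F$, $V$ or $t$.
\end{lemma}

\begin{proof}
Choose $\nu\in(\gamma',m/\kappa')$. To each dyadic cube $P=2^{-j}(k+[0,1]^m)$, of level $j\ge0$, attach a variable $\zeta_P$ with a fixed density in $C_c^\infty((-1,1))$ and a vector $\zeta_P'$ uniform on $[-1,1]^m$, all independent. Let
\[
 \Theta(u)=c_1\sum_P2^{-j\nu}\varphi(2^ju-k)\big\{\zeta_P+\zeta'_P\cdot(2^ju-k)\big\}.
\]
The sum over level $j$ has $\|\cdot\|_{\gamma'}$-norm at most $Cc_12^{-j(\nu-\gamma')}$, so $\|\Theta\|_{\gamma'}\le1/4$ for small $c_1$. The term indexed by $P$ is affine on $P$, and vanishes on every cube of level $j$ that does not touch $P$.

For $t\le1$, \eqref{eq:osc} is trivial. Let $t>1$, and suppose first that $F$ vanishes outside one unit cube. Put $J=\lfloor(\kappa'/m)\log_2t\rfloor$, so that
\begin{equation}
 2^{-Jm}\le2^mt^{-\kappa'},\qquad t2^{-J\nu}\ge t^{1-\kappa'\nu/m}\ge1.\label{eq:J}
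\end{equation}
For the subcubes $Q$ of level $J$ let $Z_Q=\int_QFe^{it\Theta}$ and $W_Q=2^{2Jm}|Z_Q|^2\le1$. Let $Z=\sum_QZ_Q$.

\emph{Random slopes.} Let $P\supset Q$ have level $j\le J$, and condition on all variables except $\zeta_P'$. Then $|Z_Q|=|\int_QF_1(u)e^{iA\zeta'_P\cdot u}du|$, where $F_1$ is fixed, $|F_1|\le1$ and $A=c_1t2^{-j(\nu-1)}$. Plancherel's theorem in the variable $\zeta'_P$ and \eqref{eq:J} give
\begin{equation}
 \E\big[W_Q\mid\text{all but }\zeta_P'\big]\le C(A2^{-J})^{-m}\le C2^{-(J-j)m(\nu-1)}.\label{eq:slope}
\end{equation}
Fix an integer $p\ge1$ and cubes $Q_1,\dots,Q_{p-1}$. Let $j(Q)$ be the least $j\in\{0,\dots,J\}$ such that the level $j$ ancestor $P$ of $Q$ touches none of the level $j$ ancestors of $Q_1,\dots,Q_{p-1}$. Put $j(Q)=J+1$ if there is no such $j$. If $j(Q)\le J$, the $W_{Q_i}$ do not depend on $\zeta'_P$, so \eqref{eq:slope} yields
\[
 \E\Big[W_Q\prod_{i<p}W_{Q_i}\Big]\le C2^{-(J-j(Q))m(\nu-1)}\,\E\prod_{i<p}W_{Q_i}.
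\]
This also holds if $j(Q)=J+1$, since $W_Q\le1$. At most $Cp2^{(J-j)m}$ cubes $Q$ have $j(Q)=j$. This is clear for $j=0$, and for $j\ge1$ the level $j-1$ ancestor of such a cube must touch one of $p-1$ given cubes of that level. Since $\nu>2$, summing over $Q$ gives a factor at most $Cp$. By induction on $p$,
\begin{equation}
 \E\Big(\sum_QW_Q\Big)^p\le(Cp)^p.\label{eq:W}
\end{equation}

\emph{Random heights.} Divide the cubes $Q$ into $2^m$ classes so that distinct cubes in a class do not touch. Fix a class, and condition on all variables except the $\zeta_Q$ of that class. Then $Z_Q=e^{ic_1t2^{-J\nu}\zeta_Q}Z_Q^0$ with $Z_Q^0$ fixed and $\sum|Z_Q^0|\le1$. The characteristic function of $\zeta_Q$ decays faster than every power, and $\kappa'\nu<m$. So by \eqref{eq:J} the sum of the $Z_Q$ over the class has conditional mean of modulus at most $Ct^{-\kappa'}$. By Hoeffding's inequality its conditional central absolute moment of order $2p$ is at most $(Cp\sum|Z_Q|^2)^p$. Adding the classes and using \eqref{eq:J} and \eqref{eq:W},
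\[
 \big(\E|Z|^{2p}\big)^{1/(2p)}\le Ct^{-\kappa'}+Cp2^{-Jm}\le Cp\,t^{-\kappa'}.
\]
Hence $\E\exp(c't^{\kappa'}|Z|)\le2$ for some $c'>0$.

For general $F$, colour the unit cubes by their index modulo $3$. The restrictions of $\Theta$ to cubes of one colour are independent. H\"older's inequality over the $3^m$ colours bounds the left side of \eqref{eq:osc} by $2^V$ at $\lambda=3^{-m}c'$. Jensen's inequality gives \eqref{eq:osc} for smaller $\lambda$.
\end{proof}

The second lemma controls the noise in filters that follow a surface. Fix an integer $M\ge1$ with $2M\ge d-\alpha+1$. Given $w\in C_c^\infty((-1,1)^m)$, $G\in C_c^\infty(\R)$ and a smooth function $\vartheta$ on the window $u_0+[-b,b]^m$, put
\begin{equation}
 \psi_\ell(u,y)=\frac1{b^m\ell}\,w\Big(\frac{u-u_0}b\Big)G\Big(\frac{y-\vartheta(u)}\ell\Big).\label{eq:filter}
\end{equation}

\begin{lemma}
\label{lem:var}
Suppose that $\int y^kG(y)\,dy=0$ for $0\le k<M$ and that $|\nabla\vartheta|\le C_0$. Let $\ell$ range over a finite subset of $(0,C_0b]$ in which all ratios are powers of two. Then for all real $\pi_\ell$,
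\[
 \operatorname{Var}\xi\Big(\sum_\ell\pi_\ell\psi_\ell\Big)\le Cb^{-m}\sum_\ell\pi_\ell^2\ell^{-\beta},
\]
where $C$ depends only on $w,G,C_0,M,d,\alpha,c_f$.
\end{lemma}

\begin{proof}
The kernel $G$ is the $M$th derivative of a function in $C_c^\infty(\R)$. Thus $\psi_\ell=\ell^M\partial_y^M\Psi_\ell$ with $\int\Psi_\ell^2\le Cb^{-m}\ell^{-1}$. Also $\ell^2\int|\nabla\psi_\ell|^2\le Cb^{-m}\ell^{-1}$. Therefore
\[
 \int|\widetilde\psi_\ell(\omega)|^2\big(|\ell\omega|^{-2M}+|\ell\omega|^2\big)d\omega\le Cb^{-m}\ell^{-1}.
\]
Let $e(t)=\max(t,1/t)$. Since $\sum_\ell1/e(|\ell\omega|)\le4$, the Cauchy--Schwarz inequality gives $|\sum\pi_\ell\widetilde\psi_\ell|^2\le4\sum\pi_\ell^2e(|\ell\omega|)|\widetilde\psi_\ell|^2$. Finally $e(|\ell\omega|)f(\omega)\le C\ell^{d-\alpha}(|\ell\omega|^{-2M}+|\ell\omega|^2)$, by $\alpha\le d+1$ and the choice of $M$. Integrate, and note that $d-\alpha-1=-\beta$.
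\end{proof}

\section{Proof of Theorem 1}
\label{prooflower}

Put $\kappa=-2-\beta$, so that $\kappa<m/\gamma$. If $m\ge1$, choose $\gamma'>\gamma$ and $\kappa'$ with $\max(\kappa,0)<\kappa'<m/\gamma'$, and take $\Theta$ from Lemma \ref{lem:random}. If $m=0$, take $\Theta=0$, $\gamma'=\gamma+1$ and $\kappa'=0>\kappa$; then \eqref{eq:osc} is trivial.

\medskip\noindent\emph{Step 1: the prior on surfaces.}
For small $\delta>0$ let $b=\delta^{1/\gamma}$ and $N=\delta^{-1/s}$. Note that $\delta\le b^2$ and $bN\ge1$. Let $\mathcal K$ be the set of $k\in2\mathbb Z^m$ for which $B_k=b(k+[0,1]^m)$ lies in $[-1,1]^m$, so that $|\mathcal K|\asymp b^{-m}$. Take independent fair bits $\tau_k\in\{0,1\}$, independent of $\Theta$, and set
\begin{equation}
 \theta(u)=c_0\delta\Big\{\sum_{k\in\mathcal K}\tau_k\varphi(u/b-k)+\Theta(u/b)\Big\},\label{eq:prior}
\end{equation}
with a small constant $c_0$ to be fixed in Step 2. As a function of $u/b$, the expression in braces has bounded $\|\cdot\|_{\gamma'}$-norm. Hence
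\begin{equation}
 \|\theta\|_\infty\le Cc_0\delta,\qquad\|\theta\|_\gamma\le Cc_0,\qquad|\theta-c_0\delta\tau_k|\le c_0\delta/4\ \text{ on }B_k.\label{eq:theta}
\end{equation}
We take $c_0$ small enough that $|\theta|\le1$ and $|\nabla\theta|\le1/8$.

\medskip\noindent\emph{Step 2: the regression functions.}
Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Fix $B\ge3$ and put
\[
 q(y)=a\max(y,0)\chi(y/B),\quad X(u)=\prod_{i=1}^m\chi(u_i/4),\quad v_\theta(u,y)=X(u)\{q(y-\theta(u))-q(y)\}.
\]
The function $q$ is Lipschitz, and $|\widetilde q(r)|\le Cr^{-2}$ because $q''$ is a finite measure. Write $\omega=(\eta,r)$. Let $\lambda_N(\eta)=\chi(|\eta|/N)$, and $\lambda_R(\eta)=\chi(|\eta|/R)-\chi(2|\eta|/R)$ for $R=2N,4N,\dots$. These functions are nonnegative and sum to one. The smooth symbol
\[
 \Pi(\eta,r)=\sum_R\lambda_R(\eta)\{1-\chi(r/R)\}
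\]
takes values in $[0,1]$, and
\begin{equation}
 \operatorname{supp}\Pi\subset\{(\eta,r):|r|\ge N,\ |\eta|\le2|r|\}.\label{eq:cone}
\end{equation}
Denote the corresponding Fourier multiplier also by $\Pi$, and define
\begin{equation}
 \mu_\theta=X(u)q(y)+\Pi v_\theta=X(u)q(y-\theta(u))-\sum_Rg_R,\qquad\widetilde g_R=\lambda_R(\eta)\chi(r/R)\widetilde v_\theta.\label{eq:mu}
\end{equation}

We show that $\sum g_R$ can be absorbed into the smooth part of $\mu$, by a dyadic linearisation of the kind used in paradifferential calculus \citep{Bo81}. First, $\|g_N\|_\infty\le C\|v_\theta\|_\infty\le Cc_0\delta$. For $R\ge2N$, which is needed only if $m\ge1$,
\[
 g_R(u,y)=\int\Lambda_R(z)X(u+z)\{q_R(y-\theta(u+z))-q_R(y)\}\,dz,
\]
where $\widetilde\Lambda_R=\lambda_R$ and $\widetilde q_R(r)=\chi(r/R)\widetilde q(r)$. Here $\Lambda_R(z)=R^m\Lambda(Rz)$ for a fixed Schwartz function $\Lambda$. Also $\|q_R\|_\infty\le C$ and $\|q_R^{(i)}\|_\infty\le C_iR^{i-1}$ for $i\ge1$. Fix an integer $p>s$ and make three replacements in the integral.
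\begin{enumerate}
\item Replace $X(u+z)$ by its Taylor polynomial in $z$ of degree $p-1$. The error is at most $CR^{-p}$.
\item Replace $\theta(u+z)$ by its Taylor polynomial $\theta(u)+\nabla\theta(u)\cdot z+Q(z)$ of degree $\lceil\gamma'\rceil-1$. The remainder is at most $Cc_0\delta|z/b|^{\gamma'}$, so the error is at most $Cc_0\delta(bR)^{-\gamma'}$.
\item The coefficients of $Q$ of degree $i\ge2$ are bounded by $C\delta b^{-i}\le CR^{i-2}$, so $|Q(z)|\le CR^{-2}(1+R|z|)^{\gamma'}$. Replace $q_R(y-\theta(u)-\nabla\theta(u)\cdot z-Q(z))$ by its Taylor polynomial of degree $p-1$ in $Q(z)$. The remainder is at most $CR^{p-1}|Q(z)|^p$, so the error is at most $CR^{-p-1}$.
\end{enumerate}
What now multiplies $\Lambda_R(z)$ is a sum of polynomials in $z$, each multiplied by a constant or by some $q_R^{(i)}(y-\theta(u)-\nabla\theta(u)\cdot z)$. Its spectrum in $z$ lies in $|\eta|\le2R|\nabla\theta(u)|\le R/4$. Since $\lambda_R$ vanishes for $|\eta|\le R/2$, the integral is zero. Thus
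\[
 \|g_R\|_\infty\le Cc_0\delta(bR)^{-\gamma'}+CR^{-p}.
\]
The spectrum of $g_R$ lies in $|\omega|\le3R$, so $\|g_R\|_s\le CR^s\|g_R\|_\infty$ by Bernstein's inequality. As $\gamma'>s$ and $bN\ge1$,
\[
 \sum_R\|g_R\|_s\le Cc_0\delta N^s+CN^{s-p}=Cc_0+CN^{s-p}.
\]
On $[-4,4]^m\times[-2,2]$ we have $X(u)q(y-\theta(u))=\max(\phi,0)$ with $\phi=a(y-\theta(u))$. By \eqref{eq:theta}, we can therefore fix $c_0$ so that, for all small $\delta$, every $\mu_\theta$ belongs to $\mathscr F$. So do its translates in $u$ by vectors in $[-2,2]^m$. Constants may now depend on $c_0$.

\medskip\noindent\emph{Step 3: a more informative experiment.}
Let $W$ be standard white noise on $\R^d$, and consider the observation
\[
 Z=S_\theta+c_2\sigma W,\qquad\widetilde S_\theta=|r|^{(1-\beta)/2}\mathbf 1_{\{|r|\ge N\}}\widetilde v_\theta,
\]
where $S_\theta$ is a tempered distribution. Applying the multiplier $\Pi(\omega)|r|^{(\beta-1)/2}$ to $Z$ gives $\Pi v_\theta$ plus stationary Gaussian noise with spectral density $(2\pi)^{-d}c_2^2\sigma^2\Pi^2|r|^{\alpha-d}$. On the set in \eqref{eq:cone} we have $1\le|r|\le|\omega|\le3|r|$. So this density is at most $\sigma^2f$ if $c_2$ is a small constant. Adding independent noise with the complementary spectral density, and the known function $Xq$, produces \eqref{eq:model} with $\mu=\mu_\theta$. It therefore suffices to bound the Bayes risk based on $Z$.

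For $T>1/\delta$ let $Z^T$ be the restriction of $Z$ to test functions with spectrum in $|r|\le T$. Truncate $S_\theta$ to $|r|\le T$ and add a function that does not depend on $\theta$. This shows that $Z^T$ can be computed from $U_\theta+c_2\sigma W$, where $U_\theta\in\mathscr L_2(\R^d)$ has the following Fourier transform in $y$ alone:
\begin{equation}
 X(u)\,\widetilde q(r)\,|r|^{(1-\beta)/2}\times\begin{cases}e^{-ir\theta(u)}-1,&N\le|r|\le1/\delta,\\ e^{-ir\theta(u)},&1/\delta<|r|\le T,\\0,&\text{otherwise.}\end{cases}\label{eq:U}
\end{equation}

\medskip\noindent\emph{Step 4: the divergence.}
Let $P_\tau$ be the law of $U_\theta+c_2\sigma W$ given $\tau=(\tau_k)$, with $\Theta$ integrated out. Let $P_*$ be the law of $c_2\sigma W$. Let $\theta'$ be defined by \eqref{eq:prior} with the same $\tau$ and an independent copy $\Theta'$ of $\Theta$. By Jensen's inequality and the Cameron--Martin formula, the Kullback--Leibler divergence satisfies
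\begin{equation}
 \operatorname{KL}(P_\tau,P_*)\le\log\int\Big(\frac{dP_\tau}{dP_*}\Big)^2dP_*=\log\E\exp\Big\{\frac{\langle U_\theta,U_{\theta'}\rangle}{c_2^2\sigma^2}\Big\}.\label{eq:chi}
\end{equation}
Plancherel's theorem in $y$, \eqref{eq:theta} and \eqref{eq:U} give
\begin{align*}
 \langle U_\theta,U_{\theta'}\rangle&\le C\delta^2\int_N^{1/\delta}r^{-1-\beta}dr+C\int_{1/\delta}^\infty r^{-3-\beta}\Big|\int X^2e^{ir(\theta-\theta')}du\Big|\,dr\\
 &\le CI(\delta)\Big\{b^{-m}+\int_1^\infty t^{\kappa-1}O_t\,dt\Big\},
\end{align*}
where
\[
 O_t=\Big|\int X(bu)^2e^{-ic_0t\Theta'(u)}e^{ic_0t\Theta(u)}du\Big|.
\]
The second line follows from the substitutions $r=t/\delta$ and $u\mapsto bu$, and from $\delta^{2+\beta}b^m\le CI(\delta)$.

Put $\lambda=I(\delta)/\sigma^2$. Jensen's inequality for the probability density $(\kappa'-\kappa)t^{\kappa-\kappa'-1}$ on $[1,\infty)$ gives
\[
 \E\exp\Big\{C\lambda\int_1^\infty t^{\kappa-1}O_t\,dt\Big\}\le\sup_{t\ge1}\E\exp\big\{C'\lambda t^{\kappa'}O_t\big\}.
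\]
Condition on $\Theta'$ and apply \eqref{eq:osc} at frequency $c_0t$, with $F(u)=X(bu)^2e^{-ic_0t\Theta'(u)}$ and $V\le Cb^{-m}$. If $\lambda$ is below a small constant, the right side is at most $\exp(C\lambda b^{-m})$. So \eqref{eq:chi} yields
\begin{equation}
 \operatorname{KL}(P_\tau,P_*)\le C\lambda|\mathcal K|\qquad\text{for all }\tau\text{ and }T.\label{eq:KL}
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Let $\Delta_k^T$ be the total variation distance between the laws of $Z^T$ given $\tau_k=0$ and given $\tau_k=1$. Write $\operatorname{MI}$ for mutual information. By Pinsker's inequality, the independence of the bits, and \eqref{eq:KL},
\[
 \frac12\sum_k(\Delta_k^T)^2\le\sum_k\operatorname{MI}(\tau_k;Z^T)\le\operatorname{MI}(\tau;Z^T)\le\max_\tau\operatorname{KL}(P_\tau,P_*)\le C\lambda|\mathcal K|.
\]
Band-limited functions are dense in the Schwartz space. Hence, as $T\to\infty$, $\Delta_k^T$ increases to the corresponding distance $\Delta_k$ for $Z$. Take $\delta=c_3\rho_\sigma$. By \eqref{eq:Igrowth}, a small constant $c_3$ makes $\lambda$ so small that \eqref{eq:KL} holds and the average of the $\Delta_k$ is at most $1/2$. Any guess of $\tau_k$ is wrong with probability at least $(1-\Delta_k)/2$, and the average of these numbers is at least $1/4$.

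Given $\widehat\theta$, guess $\tau_k=1$ when the mean of $\widehat\theta$ over $B_k$ exceeds $c_0\delta/2$. By \eqref{eq:theta}, a wrong guess forces $\int_{B_k}|\widehat\theta-\theta|^2\ge b^m(c_0\delta/4)^2$. Summing over $k$ proves the bound for the integrated risk.

Next choose $k$ with $\Delta_k\le1/2$ and a point $u_1\in B_k$. Comparing $\widehat\theta(u_1)$ with $c_0\delta/2$ shows that the Bayes risk at $u_1$ is at least $(c_0\delta/4)^2/4$. Translate the prior by $u_0-u_1$. It stays in $\mathscr F$ by Step 2, and the noise is stationary, so the same bound holds at $u_0$. \hfill$\Box$

\medskip
When $d=1$, the prior consists of the two integrable functions $q(\cdot-\theta)-g_N$ with $\theta\in\{0,c_0\delta\}$. Each has second derivative equal to a point mass $a$ at $\theta$ plus a Schwartz function $g_*$. Scaling in $B$ and the bound $|\widetilde g_N(r)|\le Cc_0\delta|r|^{-1}\mathbf 1_{\{|r|\le2N\}}$ give
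\[
 \int|\widetilde g_*(r)||r|^{s-2}dr\le CB^{1-s}+Cc_0,
\]
with $C$ independent of $B$ and $c_0$. This can be made as small as desired. After a translation by $1/2$, the lower bound therefore holds on the Fourier class discussed in Section \ref{results}, with any radius.

\section{Proofs of Theorem 2 and Proposition 1}
\label{proofupper}

Fix a probability density $w\in C_c^\infty((-1,1)^m)$ and a point $u_0\in[-1,1]^m$. A scan over surfaces gives both exact recovery and a starting value for the estimator.

\begin{lemma}
\label{lem:scan}
There is $\ell_0>0$ such that, for $0<b\le1$ and $0<\ell\le\min(b^\gamma,\ell_0)$, some estimator $\check\theta\in[-2,2]$ satisfies, for all $\mu\in\mathscr F$,
\[
 \Prob\big(|\check\theta-\theta(u_0)|>Cb\big)\le\exp\big\{Cb^m\ell^{-m/\gamma}+C\log(1/\ell)-c\sigma^{-2}b^m\ell^{2+\beta}\big\}.
\]
\end{lemma}

\begin{proof}
Take $G_0\in C_c^\infty((-1,1))$ equal to one on $[-1/2,1/2]$, with vanishing moments of all orders below $M$. Use $G=G_0''$ in \eqref{eq:filter}, and put $D_\ell(\vartheta)=\ell^{-1}Y(\psi_\ell)$. For fixed $u$, the distribution $\partial_y^2\mu$ on $(-2,2)$ is a point mass of size $A(u)\ge a$ at $\theta(u)$ plus a function bounded by $C$. For $|\vartheta|\le3/2$ and $\ell\le1/2$, two integrations by parts give
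\begin{equation}
 \E D_\ell(\vartheta)=\int b^{-m}w\Big(\frac{u-u_0}b\Big)A(u)\,G_0\Big(\frac{\theta(u)-\vartheta(u)}\ell\Big)du+O(\ell).\label{eq:scanmean}
\end{equation}
For small $\ell_0$ this is at least $7a/8$ if $|\vartheta-\theta|\le\ell/2$ on the whole window. It is at most $a/8$ if $|\vartheta-\theta|\ge\ell$ on the whole window.

The logarithm of the $t$-covering number, in the supremum norm, of a ball of $\|\cdot\|_\gamma$ on $[-1,1]^m$ is at most $Ct^{-m/\gamma}$ for $m\ge1$ \citep{KoT61}. Now $\theta(u_0+bz)$ is a polynomial with bounded coefficients plus $b^\gamma$ times a member of such a ball. Hence the admissible surfaces have an $\ell/2$-net $\mathcal N$ on the window with
\[
 \log|\mathcal N|\le Cb^m\ell^{-m/\gamma}+C\log(1/\ell).
\]
By choosing the centres among admissible surfaces and approximating them in $C^1$, we may assume that they are smooth, with $|\vartheta|\le3/2$ and $|\nabla\vartheta|\le C$.

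Let $\check\vartheta$ maximise $D_\ell$ over $\mathcal N$, and put $\check\theta=\check\vartheta(u_0)$. If $|D_\ell-\E D_\ell|<a/4$ throughout $\mathcal N$, then $\check\vartheta$ is within $\ell$ of $\theta$ somewhere in the window. Both functions are Lipschitz, so $|\check\theta-\theta(u_0)|\le Cb$. Lemma \ref{lem:var} gives $\operatorname{Var}D_\ell(\vartheta)\le C\sigma^2b^{-m}\ell^{-2-\beta}$, and a union bound finishes the proof.
\end{proof}

\noindent\emph{Exact recovery.}
Let $\alpha\le\alpha_*$. Then $m\ge1$ and $2+\beta\le-m/\gamma$. Apply Lemma \ref{lem:scan} with $\ell=2^{-j}$ and $b=\ell^{1/(2\gamma)}$. The exponent in the bound is
\[
 C\log(1/\ell)+\ell^{-m/(2\gamma)}\big(C-c\sigma^{-2}\ell^{\alpha-\alpha_*}\big).
\]
The probabilities are summable in $j$ if $\alpha<\alpha_*$, or if $\alpha=\alpha_*$ and $\sigma$ is small. By the Borel--Cantelli lemma the estimates converge to $\theta(u_0)$ almost surely. Doing this for all rational $u_0$ recovers $\theta$.

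\medskip\noindent\emph{The estimator for $\alpha>\alpha_*$.}
We use a difference of one-sided kernels, as in \citet{M92}, and refine a polynomial approximation of the surface in stages. Let $K\in C_c^\infty(\R)$ be odd and supported in $\{1\le|y|\le2\}$, with $\int_0^\infty K=1$ and $\int_0^\infty y^kK(y)\,dy=0$ for integers $1\le k\le\max(s,M)$. If $|t-\theta(u)|\le\ell\le1/3$, then $\mu(u,\cdot)=g+\phi$ on $t+\ell[1,2]$ and $\mu(u,\cdot)=g$ on $t-\ell[1,2]$. Taylor's formula at $t$ gives
\begin{equation}
 \int\frac1\ell K\Big(\frac{y-t}\ell\Big)\mu(u,y)\,dy=\phi(u,t)+O(\ell^s).\label{eq:onesided}
\end{equation}

Let $\mathcal P$ be the space of polynomials on $[-1,1]^m$ of degree less than $\gamma$. Give it the norm $\|\cdot\|$ of $\mathscr L_2(w)$ and an orthonormal basis $(e_i)$. There is $C_*\ge1$ with $\|P\|\le\|P\|_\infty\le C_*\|P\|$ on $\mathcal P$. Put $\varsigma=a/\{C_*(a+L+4)\}$, and fix a lattice $\mathcal G\subset\mathcal P$ that comes within $\varsigma$ of every element in the supremum norm. For a small constant $\delta_0$ set
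\[
 \delta_j=2^{-j}\delta_0,\qquad b_j=2^{-j/\gamma}\delta_0^2,\qquad h_j=6\cdot2^{-j/s}\delta_0.
\]
Then $h_j^s+b_j^\gamma\le C\delta_0\delta_j$ with $C$ independent of $\delta_0$, and $h_j\le6b_j/\delta_0$.

At stage $j$, let $\ell$ range over the numbers $6\cdot2^i\delta_j\le h_j$, $i=0,1,\dots$, with weights $\pi_\ell=\ell^\beta/\sum_{\ell'}(\ell')^\beta$. For $P\in\mathcal P$ let $\psi_\ell^{P,i}$ be the filter \eqref{eq:filter} with $b=b_j$, window function $we_i$, kernel $K$ and $\vartheta(u)=P((u-u_0)/b_j)$. Define
\[
 T_j(P)=\sum_iY\Big(\sum_\ell\pi_\ell\psi_\ell^{P,i}\Big)e_i\in\mathcal P.
\]

Let $\widehat P_0$ be the constant $\check\theta$ of Lemma \ref{lem:scan}, with $b$ and $\ell$ fixed so that $Cb\le\delta_0/2$ there. For $j\ge1$ put $P_j^\circ(z)=\widehat P_{j-1}(2^{-1/\gamma}z)$, and let $\widehat P_j$ minimise $\|T_j(P)\|$ over the finite nonempty set of candidates
\[
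 \big\{P\in\delta_j\mathcal G:\|P-P_j^\circ\|_\infty\le3\delta_j\big\}.
\]
Stop at the largest $J$ with $\delta_J\ge\rho_\sigma$, and put $\widehat\theta(u_0)=\widehat P_J(0)$.

\medskip\noindent\emph{Its risk.}
Let $P_j^*\in\mathcal P$ be the Taylor polynomial of $z\mapsto\theta(u_0+b_jz)$ at zero. Its error on $[-1,1]^m$ is at most $Cb_j^\gamma$, and $P_j^*(z)=P_{j-1}^*(2^{-1/\gamma}z)$.

Suppose that $\|P-P_j^*\|_\infty\le5\delta_j$. For small $\delta_0$ we then have $|P(z)-\theta(u_0+b_jz)|\le6\delta_j$, so \eqref{eq:onesided} applies at every scale in use. Moreover
\[
 \phi(u_0+b_jz,P(z))=A_P(z)\{P(z)-\theta(u_0+b_jz)\},\qquad a\le A_P\le a+L.
\]
Let $H_j(P)$ be the orthogonal projection of $A_P(P-P_j^*)$ onto $\mathcal P$. It follows that
\[
 \|\E T_j(P)-H_j(P)\|\le C(h_j^s+b_j^\gamma)\le\varsigma\delta_j,
\]
once $\delta_0$ is small enough. We also have
\begin{equation}
 a\|P-P_j^*\|\le\|H_j(P)\|\le(a+L)\|P-P_j^*\|,\label{eq:monotone}
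\end{equation}
where the left inequality comes from taking the inner product with $P-P_j^*$. We fix $\delta_0$ so that, in addition, $\|P_0^*-\theta(u_0)\|_\infty\le C\delta_0^2\le\delta_0/2$.

Let $\mathcal E_0$ be the event $|\check\theta-\theta(u_0)|\le\delta_0/2$. For $j\ge1$ let $\mathcal E_j$ be the event that $\|T_j(P)-\E T_j(P)\|\le\varsigma\delta_j$ for all $P\in\delta_j\mathcal G$ with $\|P-P_j^*\|_\infty\le5\delta_j$. These $P$ form a nonrandom set of bounded size, and their surfaces satisfy $|\nabla\vartheta|\le C+C\delta_j/b_j\le C$. By Lemma \ref{lem:var} and \eqref{eq:I}, each coordinate of $T_j(P)$ has variance at most
\[
 \frac{C\sigma^2}{b_j^m\sum_\ell\ell^\beta}\le\frac{C\sigma^2\delta_j^2}{I(\delta_j)}.
\]
Together with Lemma \ref{lem:scan} for $j=0$, this gives
\begin{equation}
 \Prob(\mathcal E_j^c)\le C\exp\{-cI(\delta_j)/\sigma^2\},\qquad j\ge0.\label{eq:fail}
\end{equation}

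We claim that $\|\widehat P_j-P_j^*\|_\infty\le\delta_j$ on $\mathcal E_0\cap\dots\cap\mathcal E_j$. This holds for $j=0$. If it holds for $j-1$, then $\|P_j^\circ-P_j^*\|_\infty\le2\delta_j$. So all candidates are within $5\delta_j$ of $P_j^*$, and some candidate $P'$ is within $\varsigma\delta_j$. By \eqref{eq:monotone},
\[
 a\|\widehat P_j-P_j^*\|\le\|T_j(\widehat P_j)\|+2\varsigma\delta_j\le\|T_j(P')\|+2\varsigma\delta_j\le(a+L+4)\varsigma\delta_j.
\]
The claim follows from the choice of $\varsigma$.

By construction $|\widehat P_j(0)-\widehat P_{j-1}(0)|\le3\delta_j$ always. Hence the final error is always bounded, and it is at most $4\delta_j$ on $\mathcal E_0\cap\dots\cap\mathcal E_j$ for $j\le J$. Splitting according to the first event that fails, and using \eqref{eq:fail} and \eqref{eq:Igrowth},
\[
 \E\big|\widehat\theta(u_0)-\theta(u_0)\big|^2\le16\delta_J^2+C\sum_{j=0}^J\delta_j^2\,\Prob(\mathcal E_j^c)\le C\rho_\sigma^2\Big(1+\sum_{i\ge0}4^ie^{-c2^{ci}}\Big)\le C\rho_\sigma^2.
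\]
To obtain a surface, compute the estimator on a grid of mesh $\rho_\sigma$ and use the nearest grid point. Since $\theta$ is Lipschitz, the bound is preserved. This proves Theorem \ref{thm:upper}. \hfill$\Box$

\begin{proof}[Proof of Proposition \ref{prop:sing}]
Let $\mu,\mu'\in\mathscr F$ have surfaces $\theta\ne\theta'$. Fix a window in $(-2,2)^m$ on which $|\theta-\theta'|$ is bounded away from zero. For a large integer $p$, take a smooth $\vartheta$ within $2^{-2p-1}$ of $\theta$ on this window, with $|\nabla\vartheta|\le C$. Average the statistics $D_\ell(\vartheta)$ over $\ell=2^{-j}$, $p<j\le2p$. By \eqref{eq:scanmean}, the average has mean at least $a-o(1)$ under $\mu$ and mean $o(1)$ under $\mu'$. Since $\beta\le-2$, Lemma \ref{lem:var} bounds its variance by $C\sigma^2b^{-m}p^{-2}\sum_\ell\ell^{-2-\beta}=O(1/p)$. Comparing it with $a/2$ gives tests whose two error probabilities tend to zero. The laws are therefore mutually singular.
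\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2008)]{ACHZ08}
Arias-Castro, E., Cand\`es, E.J., Helgason, H., Zeitouni, O., 2008. Searching for a trail of evidence in a maze. Ann. Statist. 36, 1726--1757.

\bibitem[Bengs and Holzmann(2019)]{BH19}
Bengs, V., Holzmann, H., 2019. Adaptive confidence sets for kink estimation. Electron. J. Stat. 13, 1523--1579.

\bibitem[Benjamini et~al.(1998)]{BPP98}
Benjamini, I., Pemantle, R., Peres, Y., 1998. Unpredictable paths and percolation. Ann. Probab. 26, 1198--1211.

\bibitem[Berman(1973)]{Be73}
Berman, S.M., 1973. Local nondeterminism and local times of Gaussian processes. Indiana Univ. Math. J. 23, 69--94.

\bibitem[Bony(1981)]{Bo81}
Bony, J.-M., 1981. Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. Ann. Sci. \'Ecole Norm. Sup. 14, 209--246.

\bibitem[Cheng and Raimondo(2008)]{CR08}
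Cheng, M.-Y., Raimondo, M., 2008. Kernel methods for optimal change-points estimation in derivatives. J. Comput. Graph. Statist. 17, 56--75.

\bibitem[Goldenshluger et~al.(2008a)]{GJTZ08a}
Goldenshluger, A., Juditsky, A., Tsybakov, A.B., Zeevi, A., 2008a. Change-point estimation from indirect observations. 1. Minimax complexity. Ann. Inst. Henri Poincar\'e Probab. Stat. 44, 787--818.

\bibitem[Goldenshluger et~al.(2008b)]{GJTZ08b}
Goldenshluger, A., Juditsky, A., Tsybakov, A.B., Zeevi, A., 2008b. Change-point estimation from indirect observations. 2. Adaptation. Ann. Inst. Henri Poincar\'e Probab. Stat. 44, 819--836.

\bibitem[Goldenshluger et~al.(2006)]{GTZ06}
Goldenshluger, A., Tsybakov, A., Zeevi, A., 2006. Optimal change-point estimation from indirect observations. Ann. Statist. 34, 350--372.

\bibitem[Goldenshluger and Zeevi(2006)]{GZ06}
Goldenshluger, A., Zeevi, A., 2006. Recovering convex boundaries from blurred and noisy observations. Ann. Statist. 34, 1375--1394.

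\bibitem[Kahane(1985)]{K85}
Kahane, J.-P., 1985. Some Random Series of Functions, 2nd ed. Cambridge University Press.

\bibitem[Kolmogorov and Tikhomirov(1961)]{KoT61}
Kolmogorov, A.N., Tikhomirov, V.M., 1961. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. Amer. Math. Soc. Transl. (2) 17, 277--364.

\bibitem[Korostelev and Tsybakov(1993)]{KT93}
Korostelev, A.P., Tsybakov, A.B., 1993. Minimax Theory of Image Reconstruction. Springer, New York.

\bibitem[Lev et~al.(2015)]{LPP15}
Lev, N., Peled, R., Peres, Y., 2015. Separating signal from noise. Proc. Lond. Math. Soc. 110, 883--931.

\bibitem[M\"uller(1992)]{M92}
M\"uller, H.-G., 1992. Change-points in nonparametric regression analysis. Ann. Statist. 20, 737--761.

\bibitem[Neumann(1997)]{N97}
Neumann, M.H., 1997. Optimal change-point estimation in inverse problems. Scand. J. Statist. 24, 503--521.

\bibitem[Wang(1998)]{Wa98}
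Wang, Y., 1998. Change curve estimation via wavelets. J. Amer. Statist. Assoc. 93, 163--172.

\bibitem[Wishart(2009)]{W09}
Wishart, J., 2009. Kink estimation with correlated noise. J. Korean Statist. Soc. 38, 131--143.

\bibitem[Wishart(2011)]{W11}
Wishart, J.R., 2011. Minimax lower bound for kink location estimators in a nonparametric regression model with long-range dependence. arXiv:1107.5859.

\end{thebibliography}

\end{document}
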